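# Locally minimax regression with heteroscedastic measurement error and no working model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a parametric regression model in which one covariate is measured twice, with errors whose scale is an unknown $q$-Hölder function of that covariate. The estimator of Li, Ma and Li (2019) is efficient when a working model for the latent density is correct. We dispense with the working model and find the exact locally minimax variance. We assume a smooth regression model, bounded covariates, a latent density bounded away from zero and infinity, and a known error density with regular tails that is analytic except possibly at the origin. Let $\alpha-1$ be the order of its first discontinuous derivative, so that $\alpha=2$ for Laplace and $\alpha=\infty$ for normal errors. The optimal variance is the inverse of an information matrix $I_m$, built from scores orthogonal to the scale up to order $m$. Here $m=1$ for $q>\alpha+1/4$, $m=2$ for $\alpha<q<\alpha+1/4$, and $m=\infty$ for $q<\alpha$. The lower bound holds at every interior parameter value. An asymptotically linear estimator attains it at interior values where $I_m$ is nonsingular, except that when $m=\infty$ at most countably many additive shifts of each scale function are excluded. Examples show that the three variances can differ.

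*Keywords:* Efficient score; Heteroscedasticity; Higher-order orthogonality; Local minimax bound; Measurement error.

## 1. Introduction

When a covariate is measured with error, the size of the error often depends on the covariate itself. Most of the methods surveyed in [6] take it to be constant. Staudenmayer et al. [19] allowed an unknown variance function in density estimation, and Sarkar et al. [18] did so in Bayesian regression. Nghiem and Potgieter [16] treated linear regression with symmetric heteroscedastic errors.

Li, Ma and Li [13] studied a general parametric regression in which both the error scale $\sigma(x)$ and the latent covariate density are unknown. Extending Tsiatis and Ma [20], they combined a spline for $\sigma$ with a working model for the density. Their Theorem 2 states asymptotic normality, and efficiency when the working model is correct. It presupposes that certain integral equations can be solved and that a derivative matrix of growing dimension has a bounded inverse. Their Remark 5 leaves open efficiency with an estimated density, and they establish identifiability one model at a time.

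Related work deals with parts of this problem. Estimating functions that are free of a latent distribution are constructed by Bonhomme [3] and characterized by Argañaraz and Escanciano [1]. Efficient likelihood and Bayesian procedures are known for particular mixture models [9,21]. Higher-order orthogonality goes back to [14,23]. Bonhomme et al. [4] present orthogonality of first, higher and infinite order as nested projections, and observe that under analyticity the last gives full orthogonality. These results do not say which order is needed when $\sigma$ is an unknown function of an unobserved variable, or whether the resulting bound can be attained.

In this article we answer both questions, under Conditions (C1)–(C4) of Section 4. Let $q$ be the Hölder exponent of $\sigma$, and let $\alpha-1$ be the order of the first derivative of the error density that jumps at zero. The required order is

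$$
m=\begin{cases}1,& q>\alpha+1/4,\\ 2,&\alpha<q<\alpha+1/4,\\ \infty,& q<\alpha .\end{cases}\tag{1}
$$

No estimator has a smaller locally uniform variance than $I_m^{-1}$, where $I_m$ is defined in Section 3. We attain this variance without a working model at interior points where $I_m$ is nonsingular. For $m=\infty$ we also need a stability property, which fails for at most countably many additive shifts of any $\sigma$. The matrix $I_1^{-1}$ is the bound in [13]. It is therefore attained for Laplace errors when $q>9/4$. For normal errors we give a logistic regression in which it cannot be attained locally uniformly, however large $q$ is.

Several of our tools are borrowed. The threshold $\alpha+1/4$ is the one found by Butucea [5] for quadratic functionals in deconvolution; see also [2,17]. Independent undersmoothed pilots are used as in Newey and Robins [15], and the final one-step update follows Klaassen [12]. Penalizing worst-case bias is in the spirit of Donoho [8], and the random-sign argument is Ingster's [11].

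Section 2 gives the model and its identifiability, and Section 3 constructs the estimator. The main theorems are in Section 4 and examples are in Section 5. All proofs are in the Appendix.

## 2. Notation and model setup

### 2.1. Model specification

We observe $n$ independent copies of $O=(Y,W_1,W_2,Z)$. Given $(X,Z)$, the response has density $f(y\mid x,z,\beta)$ with respect to a $\sigma$-finite measure $\nu$ on $\mathbb R$, where $\beta\in\mathbb R^d$. The latent covariate $X\in[0,1]$ has unknown conditional density $g(x\mid z)$, and

$$W_l=X+\sigma(X)U_l,\qquad l=1,2 .$$

The errors $U_1,U_2$ are independent of each other and of $(Y,X,Z)$, with known density $f_U$. We write $\theta=(\beta,\sigma,g)$. The unknown law $P_Z$ of $Z$ is also part of $\theta$, but is omitted from the notation.

Put $f_s(v)=f_U(v/s)/s$ and

$$k_{\beta,x,s}=f(y\mid x,z,\beta)f_s(w_1-x)f_s(w_2-x),\qquad p_\theta=\int_0^1k_{\beta,x,\sigma(x)}\,g(x\mid z)\,dx .$$

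Then $p_\theta$ is the density of $O$ with respect to $\mu=\nu\otimes dw\otimes P_Z$. The score is $S_\beta=\partial_\beta\log p_\theta$. We write $\|h\|_\theta$ for the norm of $L_2(P_\theta)$, and $\|h\|_{\theta,z}$ for its version given $Z=z$. The Sobolev space of order $j$ on $[0,1]$ is $H^j$.

### 2.2. Identifiability considerations

Identifiability does not have to be checked case by case.

**Proposition 1.** *Let $f_U$ be any density, and let $\sigma$ range over measurable functions bounded away from zero and infinity. The law of $O$ determines the law of $(Y,X,\sigma(X),Z)$. Hence $\beta$ is identifiable whenever it is identifiable with $X$ observed.*

## 3. Methodology

The conditions of Section 4 are in force throughout this section.

### 3.1. Efficient scores of higher order

For a function $h$ of the data, let

$$\Phi_h(\beta,x,s,z)=\int h\,k_{\beta,x,s}\,d\nu\,dw .$$

For $m\in\{0,1,\dots,\infty\}$, let $\mathcal N_m$ be the closed subspace of those $h\in L_2(P_\theta)$ for which

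$$\partial_s^j\Phi_h(\beta,x,\sigma(x),z)=0\quad\text{for all integers }0\le j\le m,\text{ all }x,\text{ and almost all }z .$$

Let $S_m$ be the componentwise projection of $S_\beta$ on $\mathcal N_m$, and put $I_m=E(S_mS_m^\top)$. Then $I_0\ge I_1\ge\dots\ge I_\infty$.

The matrix $I_0$ is the efficient information when $\sigma$ is known. The space $\mathcal N_1$ is the space $\Lambda^\perp$ displayed in [13]. Whenever the integral equations of that paper are solvable, its efficient score is $S_1$.

### 3.2. Construction of the estimator

We take a candidate $b$ for $\beta$ and a bounded function $u$, correct $u$ so that it is nearly unbiased at $b$, and then choose the pair $(b,u)$ from the data.

Divide the sample into two halves, and the first half into a fixed number of equal blocks. Each preliminary estimator and each empirical mean $\mathbb P$ below uses a fresh block. Let $\mathcal U$ be a countable, uniformly dense set of compactly supported continuous $\mathbb R^d$-valued functions, with $0\in\mathcal U$. Put $A_\theta(u)=E_\theta(uS_\beta^\top)$.

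Appendix A.4 gives a minimum distance estimator $\tilde\theta=(\tilde\beta,\tilde\sigma,\tilde g)$, nonrandom numbers $r_n\to0$, and finite sets $\mathcal U_n\uparrow\mathcal U$ containing $0$. With probability tending to one, uniformly over the model,

$$
\max\Big\{|\tilde\beta-\beta|,\ \|\tilde\sigma-\sigma\|_\infty,\ |A_{\tilde\theta}(u)-A_\theta(u)|,\ \big|\|u\|_{\tilde\theta}^2-\|u\|_\theta^2\big|\Big\}\le r_n\quad(u\in\mathcal U_n).\tag{2}
$$

We may assume that $r_n\ge1/\log n$, that $\#\mathcal U_n\le\log n$, and that $\|u\|_\infty\le r_n^{-1/2}$ on $\mathcal U_n$. The corrected function $h_{b,u}$ and its cost $\kappa_{b,u}(z)$ are defined as follows.

*The case $m=\infty$.* Let $\bar\theta_b=(b,\tilde\sigma+r_n,1)$. For each $z$, take the first $h\in\mathcal U$ that minimizes

$$
\|h-u\|_{\bar\theta_b,z}+n^{3/4}\sup\{|\Phi_h(b,x,s,z)|:\ x\in[0,1],\ |s-\tilde\sigma(x)|\le2r_n\}\tag{3}
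$$

to within $1/n$. This defines $h_{b,u}$ at $z$, and $\kappa_{b,u}(z)$ is the value of (3) at this $h$.

*The cases $m=1,2$.* Let $\tau$ be the preliminary estimator of $\sigma$ in Appendix A.4. Consider $\psi(x,s)=\sum_{j\le2}\psi_j(x)s^j$ with $\psi_j\in H^\alpha$. Lemma 3 gives a function $T[\psi]$ of $(W_1,W_2)$, linear in $\psi$, such that $\Phi_{T[\psi]}-\psi$ and its first 14 derivatives in $s$ vanish on the graph of $\tau$.

Let $B(x)$ be the vector of $K=\lceil n^\lambda\rceil$ B-splines of order $\lceil q\rceil+2$ on uniform knots, multiplied by $K^{1/2}$. Choose

$$\frac1{6\alpha-1}<\lambda<\frac1{4\alpha+1},\qquad\text{and also }\lambda>\frac1{4q}\text{ if }m=1 .\tag{4}$$

On each of $m+1$ separate blocks, compute

$$\hat\sigma_l=B^\top\big(\mathbb P\,T[BB^\top]\big)^{-1}\,\mathbb P\,T[sB].$$

If this is undefined or is not positive, use $\tau$ instead. Let $\Pi_{b,u}$ be the polynomial in $s$ of degree at most $m$ that interpolates $\Phi_u(b,x,\cdot,z)$ at $\hat\sigma_1(x),\dots,\hat\sigma_{m+1}(x)$, with multiplicities. Taking jointly measurable versions, set

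$$h_{b,u}=u-T[\Pi_{b,u}],\qquad\kappa_{b,u}(z)=\|T[\Pi_{b,u}]\|_{L_2(\mathbb R^2)} .$$

**Algorithm.**

1. For $u\in\mathcal U_n$ and $b\in\mathcal B\cap n^{-1}\mathbb Z^d$ with $|b-\tilde\beta|\le2r_n$, compute $h_{b,u}$ and $\hat\kappa_{b,u}=(\mathbb P\kappa_{b,u}^2)^{1/2}$. Here $\mathcal B$ is the parameter set for $\beta$.
2. With a large constant $\Lambda$, specified in Appendix A.6, put
$$\Gamma(b,u)=\|u\|_{\tilde\theta}^2-2\operatorname{tr}A_{\tilde\theta}(u)+\Lambda\hat\kappa_{b,u}.$$
Partition $\mathbb R^d$ into cubes of side $n^{-1/2}$. In each cube $c$ that contains a candidate, choose $(b_c,u_c)$ minimizing $\Gamma$. Write $h_c,\hat\kappa_c,\Gamma_c$ for the corresponding quantities.
3. On $d+1$ fresh blocks, compute $D_c=\max_l|\mathbb P_lh_c|$. Choose $\hat c$ minimizing $\Gamma_c+(\hat\kappa_c+r_n)\sqrt nD_c$.
4. With $\hat I=A_{\tilde\theta}(u_{\hat c})$, compute $b_{\hat c}+\hat I^{-1}\mathbb Ph_{\hat c}$ on the second half of the sample. Use $\tilde\beta$ if this is undefined.
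5. Exchange the halves, and let $\hat\beta$ be the average of the two estimates.

## 4. Asymptotic properties

We use the following conditions, in which $L>1$ and $q>0$ are known.

**(C1)** $Z$ takes values in a known compact subset of a Euclidean space, $P_Z$ belongs to a known weakly closed set, and $L^{-1}\le g\le L$.

**(C2)** $\sigma\ge L^{-1}$ and $\|\sigma\|_{C^q}\le L$. For integer $q$, the derivative of order $q-1$ is required to be Lipschitz.

**(C3)** $\beta$ lies in a compact convex set $\mathcal B$ and is identifiable when $X$ is observed. The density $f$ is positive and infinitely differentiable in $(x,\beta)$. It and these derivatives are continuous in $(x,z,\beta)$. For each such derivative $\partial$, including the identity, and each $r\ge1$, there is $\rho>0$ with

$$\sup_{x,z,\beta}\int\sup_{|x'-x|+|\beta'-\beta|\le\rho}|\partial f(y\mid x',z,\beta')|^r\,f(y\mid x,z,\beta)^{1-r}\,d\nu<\infty .$$

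**(C4)** $f_U$ is positive and continuous, and $uf_U'(u)/f_U(u)$ is bounded above. For each $r\ge1$ there is $\rho>0$ such that the restrictions of $f_U$ to $[0,\infty)$ and $(-\infty,0]$ have holomorphic extensions $f_\pm$ to the discs $|\zeta-u|\le\rho(1+|u|)$, $\pm u\ge0$, and

$$\int\sup_{|\zeta-u|\le\rho(1+|u|)}|f_{\operatorname{sign}u}(\zeta)|^r\,f_U(u)^{1-r}\,du<\infty .$$

Let $\alpha\ge2$ be the least integer for which $\varkappa=f_+^{(\alpha-1)}(0)-f_-^{(\alpha-1)}(0)$ is nonzero, and put $\alpha=\infty$ if there is none. Normal, logistic and Student errors satisfy (C4) with $\alpha=\infty$, and Laplace errors satisfy it with $\alpha=2$. Logistic, Poisson and normal regressions with smooth predictors satisfy the regularity part of (C3).

A point $\theta_0$ is *interior* if $\beta_0$ is interior to $\mathcal B$ and the bounds in (C1) and (C2) hold with a smaller $L$. A *local sequence* at $\theta_0$ is a sequence $\theta_n$ in the model, with the same $P_Z$, such that

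$$\beta_n-\beta_0=O(n^{-1/2}),\qquad\|\sigma_n-\sigma_0\|_{C^q}\to0,\qquad\iint|g_n-g_0|\,dx\,dP_Z\to0 .$$

The nuisance functions may converge arbitrarily slowly.

We call $\theta_0$ *stable* if $S_\infty$ is an $L_2(P_{\theta_0})$ limit of elements of $\mathcal N_\infty^d$, each of which is square integrable under $(\beta_0,\sigma_0+t,g_0)$ for some $t>0$. In the two theorems, $S_m$ and $I_m$ are evaluated at $\theta_0$.

**Theorem 1.** *Assume (C1)–(C4) and $q\notin\{\alpha,\alpha+1/4\}$, and define $m$ by (1). Let $\theta_0$ be an interior point at which $I_m$ is nonsingular. If $m=\infty$, assume also that $\theta_0$ is stable. Then, under $\theta_0$,*

$$\sqrt n(\hat\beta-\beta_0)=I_m^{-1}\frac1{\sqrt n}\sum_{i=1}^nS_m(O_i)+o_p(1).$$

*Along every local sequence, $\sqrt n(\hat\beta-\beta_n)\rightsquigarrow N(0,I_m^{-1})$ and $\hat I\to I_m$ in probability.*

The next result shows that this variance cannot be improved.

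**Theorem 2.** *Assume (C1)–(C4) and $q\notin\{\alpha,\alpha+1/4\}$, and define $m$ by (1). Let $\theta_0$ be any interior point and $T_n$ any estimator.*

*(a) If $I_m$ is nonsingular, then for every bounded continuous symmetric loss $\ell\ge0$ with convex sublevel sets,*

$$\sup_{\text{local sequences}}\ \liminf_nE_{\theta_n}\ell\{\sqrt n(T_n-\beta_n)\}\ \ge\ E\,\ell\{N(0,I_m^{-1})\}.$$

*(b) If $I_m$ is singular, then for every $c>0$ some local sequence satisfies $\liminf_nP_{\theta_n}(\sqrt n|T_n-\beta_n|\ge c)\ge1/2$.*

Call $\sigma$ *rough* if, for some integer $1\le l<\alpha$, there is no interval on which $\sigma$ has an absolutely continuous $l$th derivative.

**Proposition 2.** *Assume (C1)–(C4).*

*(a) For fixed $(\beta,\sigma,g)$, all but countably many of the interior points $(\beta,\sigma+t,g)$ are stable. If $f_U(u)/f_U(2u)$ is bounded, as for Student errors, every interior point is stable.*

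*(b) If $\sigma$ is rough, then $\mathcal N_0=\mathcal N_\infty$, and hence $I_0=I_1=I_\infty$.*

**Remark 1.** Theorem 1 needs no working model, no smoothness of $g$, and no solvability or invertibility assumption beyond the nonsingularity of $I_m$, which is necessary by Theorem 2(b). It allows every $q>0$ other than the two boundary values. In return, the lower bound on $g$, the compact range of $Z$, and the regularity in (C3) and (C4) are not assumed in [13].

**Remark 2.** If $\sigma_0$ is rough, then under the conditions of Theorem 1 the estimator attains the classical efficiency bound of the model in which $\sigma_0$ is known.

## 5. Examples

The condition on $I_m$ is easy to check in the main cases.

**Proposition 3.** *Assume (C1)–(C4).*

*(a) If $q>\alpha$ and the Fisher information with $X$ observed is nonsingular, then $I_m$ is nonsingular for every finite $m$.*

*(b) In logistic regression with predictor $\beta^\top(1,X,Z)$, suppose that the second moment matrix of $(1,X,Z)$ is nonsingular and that $f_U$ is symmetric. Suppose also that $Ee^{c|U_1|}<\infty$ for some $c>|\beta_x|\,\|\sigma\|_\infty$, where $\beta_x$ is the coefficient of $X$. Then $I_\infty$ is nonsingular.*

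The distinctions in (1) affect the variance.

**Proposition 4.** *(a) Consider logistic regression on $(1,X)$ with nonzero slope, normal errors, constant $\sigma$, and any $g$ satisfying (C1). Then $I_\infty\ne I_1$.*

*(b) For Laplace errors and each finite $m\ge1$, there is a binary regression model satisfying (C1)–(C4), and a point with constant $\sigma$ and $g$, at which $I_{m+1}<I_m$.*

In the first example, Theorem 2 shows that no estimator has the limit $N(0,I_1^{-1})$ along all local sequences, for any $q$. This does not contradict a statement made at one fixed parameter value, as in [13]. The second example shows that, for Laplace errors, the optimal variance can change at $q=2$ and at $q=9/4$.

## 6. Discussion

We have determined the locally minimax variance, and attained it without a working model, subject to the restrictions in Theorem 1. Two cases remain open: the exact variance at $q=\alpha$ and $q=\alpha+1/4$, and attainability at unstable points when $m=\infty$.

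The estimator is a theoretical construction. It uses $q$ and $L$, and the sequences in (2) come from a compactness argument. A practical version that adapts to $q$ would be useful.

## Appendix

Constants $C$ and $\rho$ may change from line to line. Unless they belong to a fixed submodel or example, they depend only on the quantities in the conditions and on the orders of the derivatives and moments involved.

### A.1. Proof of Proposition 1

For real $\xi,t$, put $c(\xi,t)=E(e^{i\xi U_1}|U_2-U_1|^{it})$. At location $x$ and scale $s$, the mean of $e^{i\xi W_1}|W_2-W_1|^{it}$ is $\phi_{\xi,t}(x,s)=e^{i\xi x}s^{it}c(\xi s,t)$.

**Lemma 1.** *Let $H$ be a compactly supported signed measure on $\mathbb R\times(0,\infty)$ or, under (C4), a compactly supported distribution. If $H(\phi_{\xi,t})=0$ for all $\xi,t$, then $H=0$.*

*Proof.* Suppose that $H\ne0$. By density of polynomials, there is a least $j$ for which $H_j:\psi\mapsto H\{x^j\psi(s)\}$ is nonzero. Expand $e^{i\xi x}$. The terms of degree below $j$ are annihilated, so as $\xi\to0$,

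$$0=j!\,(i\xi)^{-j}H(\phi_{\xi,t})\to c(0,t)H_j(s^{it}).$$

For distributions this uses the fact that $s^{it}c(\xi s,t)=\int e^{i\xi v_1}|v_2-v_1|^{it}f_s(v_1)f_s(v_2)\,dv$ converges together with all its $s$-derivatives, by (C4) and dominated convergence.

Now $c(0,t)\ne0$ near $t=0$, and $t\mapsto H_j(s^{it})$ is the entire Fourier transform of $H_j$ in the variable $\log s$. Hence $H_j=0$, a contradiction. □

Given two models with the same law of $O$ and a bounded function $\psi$, apply the lemma to the difference of the two measures $E[\psi(Y,Z)1\{(X,\sigma(X))\in\cdot\}]$. This proves Proposition 1. □

### A.2. Moment bounds and continuity

The bounds in this subsection also hold with $\sigma+t$, $0\le t\le L$, in place of $\sigma$. For every pointwise derivative $\partial$ in $(\beta,x,s)$ and every $r\ge1$, there is $\rho>0$ such that

$$
\int\sup_{|\beta'-\beta|+|x'-x|+|s-\sigma(x)|\le\rho}|\partial k_{\beta',x',s}|^r\,p_\theta^{1-r}\,d\nu\,dw\le C .\tag{A.1}
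$$

Indeed, (C3), (C4) and Cauchy's estimates give this bound with $k_{\beta,x'',\sigma(x'')}$ in place of $p_\theta$, for all $x''$ in an interval of fixed length near $x$. Since $p_\theta$ is at least a constant times the average of these kernels, Jensen's inequality gives (A.1). The same argument applies with one replicate omitted.

Hence, for derivatives $\partial$ in $(\beta,s)$ and $|\beta'-\beta|+|s-\sigma(x)|\le\rho$,

$$
|\partial\Phi_h(\beta',x,s,z)|\le C\|h\|_{\theta,z},\qquad\|p_{\beta',\sigma,g}/p_\theta-1\|_{L_r(P_{\theta,z})}\le C|\beta'-\beta| .\tag{A.2}
$$

The complex envelope in (C4), together with (A.1) and Hölder's inequality, makes $s\mapsto\Phi_h(\beta,x,s,z)$ holomorphic on a disc of fixed radius about $\sigma(x)$. Thus for $h\in\mathcal N_\infty$ it vanishes on that disc.

Condition (C4) also gives $f_U(\lambda u)\le\lambda^Cf_U(u)$ for $\lambda\ge1$. So $f_U$ is bounded, and

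$$
p_{\beta,\sigma,g}\le e^{C\|\sigma'-\sigma\|_\infty}\,p_{\beta,\sigma',g}\quad\text{if }\sigma\le\sigma'.\tag{A.3}
$$

Next suppose that $\beta_n\to\beta_0$, $\sigma_n\to\sigma_0$ uniformly, and $g_n\to g_0$ in $L_1$. Write $p_n=p_{\theta_n}$. Then $\sqrt{p_n}$, $S_{\beta,n}\sqrt{p_n}$ and, for bounded $a(x,z)$, the functions

$$p_n^{-1/2}\int a\,\partial_s^jk_{\beta_n,x,\sigma_n(x)}\,dx$$

converge in $L_2(\mu)$ to their values at $\theta_0$. To see this, note that the numerators and $p_n$ converge in $L_1(\mu)$. Their ratios have bounded fourth moments under $P_{\theta_n}$ by (A.1), so truncation gives the claim.

We shall use the following consequence. Suppose that $\|h_n\|_{\theta_n}\le C$ and that

$$\iint a\,\partial_s^j\Phi_{h_n}(\beta_n,x,\sigma_n(x),z)\,dx\,dP_Z\to0$$

for each $j\le m$ and each $a$ in a set of bounded functions with dense span in $L_2(dx\,dP_Z)$. Then every weak limit point of $h_n\sqrt{p_n}$ has the form $v\sqrt{p_0}$ with $v\in\mathcal N_m(\theta_0)$. Therefore

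$$
\int h_n\sqrt{p_n}\,(S_\beta-S_m)^\top\sqrt{p_0}\,d\mu\to0 .\tag{A.4}
$$

### A.3. Smoothing in the latent covariate

For a curve $s=\tau(x)$, define $\mathcal J_{\beta',\tau}h=\big(\partial_s^j\Phi_h(\beta',\cdot,\tau(\cdot),z)\big)_{j\le M}$.

**Lemma 2.** *Let $\|h\|_{\theta,z}<\infty$, $i\le\alpha-1$ and $j\ge0$. For $\beta'$ near $\beta$, the function $\partial_x^i\partial_s^j\Phi_h$ is continuous near the graph of $\sigma$. Its restriction to a $C^1$ curve $\tau$ near that graph has $H^1$ norm at most $C(1+\|\tau'\|_\infty)\|h\|_{\theta,z}$.*

*If $\alpha<\infty$ and such curves range over a bounded set in $H^\alpha$, then $\mathcal J_{\beta',\tau}:L_2(P_{\theta,z})\to(H^\alpha)^{M+1}$ is uniformly bounded. It is Lipschitz in $(\beta',\tau)\in\mathbb R^d\times H^\alpha$ in operator norm.*

*Proof.* The derivatives of $k$ in $x$ of order at most $\alpha-2$ are absolutely continuous. Hence (A.1) gives the continuity, and gives the $H^1$ bound for $i\le\alpha-2$.

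For $i=\alpha-1$ the derivative of $k$ has jumps at $x=w_1$ and $x=w_2$. By Fubini's theorem, the weak derivative of $\partial_x^{\alpha-1}\partial_s^j\Phi_h$ along $\tau$ is

$$
\begin{aligned}
&\int h\,\big(\partial_x^\alpha\partial_s^jk+\tau'\partial_x^{\alpha-1}\partial_s^{j+1}k\big)\,d\nu\,dw\\
&\quad+(-1)^\alpha\varkappa\int\{h(y,x,v)+h(y,v,x)\}\,f(y\mid x,z,\beta')\,\partial_s^j\{s^{-\alpha}f_s(v-x)\}\,d\nu\,dv,
\end{aligned}\tag{A.5}
$$

evaluated at $s=\tau(x)$. The first term is bounded by (A.1).

For the second, $p_\theta(y,x,v)$ is at least a constant times the one-replicate density at $(y,v)$, because $x\in[0,1]$. By the one-replicate version of (A.1), the square of this term is at most

$$C\int\{h^2p_\theta(y,x,v)+h^2p_\theta(y,v,x)\}\,d\nu\,dv .$$

Integration over $x$ gives the $H^1$ bound.

The $H^\alpha$ bound follows from the chain rule, since $H^1$ is an algebra. The same proof applies with $\partial_\beta f$ in place of $f$. The Lipschitz property follows by integrating derivatives in $\beta$ and $s$ along segments. □

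For a function of $w$ alone, $\Phi_h$ does not depend on $(\beta,z)$, and $\|h\|_{\theta,z}\le C\|h\|_{L_2(\mathbb R^2)}$. We then write $\mathcal J_\tau$.

**Lemma 3.** *Let $q>\alpha$ and $M<\infty$. For every $\tau$ satisfying (C2), the map $\mathcal J_\tau:L_2(\mathbb R^2)\to(H^\alpha)^{M+1}$ has a linear right inverse $T_\tau$, with norm bounded uniformly in $\tau$.*

*Proof.* Put $\varphi_j(u)=\partial_s^j\{s^{-\alpha}f_s(u)\}|_{s=1}$. These functions are linearly independent. Otherwise $e^tf_U(e^t)$ would solve a linear differential equation with constant coefficients, and no nonzero solution is integrable on $\mathbb R$. Choose bounded, compactly supported functions $e_l$ with $\int e_l\varphi_j=\delta_{jl}$ for $j,l\le M$.

For $a\in L_2[0,1]^{M+1}$, extended by zero, set

$$h_a(w)=\sum_la_l(w_1)\,\tau(w_1)^{\alpha+l}\,e_l\{(w_2-w_1)/\tau(w_1)\}.$$

In (A.5), the term containing $h_a(x,v)$ equals $(-1)^\alpha\varkappa\,a_j(x)$. Every other term in the $\alpha$th derivative of $\mathcal J_\tau h_a$ is an integral operator in $a$ with square-integrable kernel. Thus $a\mapsto\mathcal J_\tau h_a$ is Fredholm, and the range of $\mathcal J_\tau$ is closed.

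Suppose that a functional $(v_j)$ annihilates this range. By truncation and Lemma 2, it annihilates $\mathcal J_\tau h$ for every bounded $h(w)$. Lemma 1 shows that the distribution $\psi\mapsto\sum_j\langle v_j,\partial_s^j\psi(\cdot,\tau(\cdot))\rangle$ is zero. Testing it on $a(x)s^l$ for $l=0,\dots,M$ gives $v_0=\dots=v_M=0$. Hence $\mathcal J_\tau$ is onto.

For $\tau'$ near $\tau$, use $T_\tau(\mathcal J_{\tau'}T_\tau)^{-1}$. The set in (C2) is compact in $H^\alpha$, so the bound is uniform. □

### A.4. Preliminary estimators

Give the model the topology of convergence of $\beta$, uniform convergence of $\sigma$, and weak convergence of the law of $(X,Z)$. It is compact. The map $\theta\mapsto P_\theta$ is weakly continuous, and it is injective by Proposition 1. For $u\in\mathcal U$, the quantities $\|u\|_\theta^2$ and $A_\theta(u)=E_\theta\,\partial_\beta\Phi_u$ are continuous in $\theta$.

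Let $\tilde\theta$ minimize the bounded Lipschitz distance from $P_\theta$ to the empirical law, to within $1/n$, over a countable dense subset of the model. The family $\{P_\theta\}$ is tight, so $\tilde\theta$ is uniformly consistent. A diagonal argument gives (2). The side conditions are met by enlarging $r_n$ and shrinking $\mathcal U_n$.

For the rest of this subsection, let $q>\alpha$ and work along a local sequence. The densities of $(W_1,W_2)$ are bounded in $H^1(\mathbb R^2)$, so a kernel estimator has $L_2$ error $O_p(n^{-1/4})$. Fit the model to this estimator in $L_2$, again to within $1/n$ over a countable dense set, and let $\tau$ be the fitted scale.

Put $\delta=\sigma_n-\tau$. Compactness and Lemma 1 give $\|\delta\|_{H^\alpha}=o_p(1)$. The function $h=T_\tau(0,\delta)$, with $M=1$, has mean zero under the fitted law. Under the true law its mean is

$$E\,\delta^2(X)+O(\|\delta\|_{H^\alpha}\|\delta\|_2^2).$$

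The two means differ by $O_p(n^{-1/4})$, so $\|\delta\|_2=O_p(n^{-1/8})$. Since $\delta$ is Lipschitz, $\|\delta\|_\infty=O_p(n^{-1/12})$.

Write $\|\psi\|=\sum_j\|\psi_j\|_{H^\alpha}$. With probability tending to one, Lemma 3 and Taylor's formula give, for all $\psi$ and $j\le2$,

$$
\|T[\psi]\|_{L_2}\le C\|\psi\|,\qquad\sup_x|\partial_s^j(\Phi_{T[\psi]}-\psi)(x,\sigma_n(x))|\le\|\psi\|/n .\tag{A.6}
$$

We condition on such a $\tau$.

We use the following spline facts [7]. The norms $\|\gamma^\top B\|_2$ and $|\gamma|$ are uniformly equivalent. A spline $v$ satisfies $\|v\|_{H^\alpha}\le CK^\alpha\|v\|_2$ and $\|v\|_\infty\le CK^{1/2}\|v\|_2$. Some spline approximates $\sigma_n$ with uniform error $O(K^{j-q})$ in the $j$th derivative, for all $j\le\alpha$.

Let $\sigma_K$ be the spline projection of $\sigma_n$ in $L_2(P_X)$. Then $\sigma_K-\sigma_n$ has $L_2$, uniform and $H^\alpha$ norms $O(K^{-q})$, $O(K^{1/2-q})$ and $O(K^{\alpha-q})$. Put

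$$\Omega=E\,BB^\top(X),\qquad\hat\Omega=\mathbb PT[BB^\top],\qquad\zeta=\mathbb PT[(s-\sigma_K)B],$$

so that $\hat\sigma_l-\sigma_K=B^\top\hat\Omega^{-1}\zeta$. By (A.6), $|E\zeta|\le CK^\alpha/n$ and $\|\operatorname{cov}\zeta\|_{\rm op}\le CK^{2\alpha}/n$.

There are $O(K)$ nonzero products $B_iB_j$, each of $H^\alpha$ norm $O(K^{\alpha+1/2})$. Hence $\|\hat\Omega-\Omega\|=O_p(K^{\alpha+1}n^{-1/2})$. Since $K^{4\alpha+1}=o(n)$, this is $O_p(K^{1/2-\alpha})$, and $|\zeta|=o_p(K^{-\alpha})$. The error $e_l=\hat\sigma_l-\sigma_n$ therefore satisfies

$$e_l=B^\top\Omega^{-1}(\zeta-E\zeta)+(\sigma_K-\sigma_n)+R_l,\qquad\|R_l\|_2=O_p(K^{1/2-2\alpha}),$$

and

$$
\|e_l\|_2=O_p(K^{-\alpha}),\qquad\|e_l\|_\infty=O_p(K^{1/2-\alpha}),\qquad\|e_l\|_{H^\alpha}=o_p(1).\tag{A.7}
$$

By (4), every cubic integral $\int|e_le_{l'}e_{l''}|$ is $O_p(K^{1/2-3\alpha})=O_p(n^{-1/2-c})$ for some $c>0$.

For $m=1$ and a nonrandom $\omega$ with $|\omega|\le1$, independence of the blocks gives

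$$
\int\omega e_1e_2=O_p\big(K^{2\alpha+1/2}n^{-1}+K^{\alpha-q}n^{-1/2}+K^{-2q}+K^{1/2-3\alpha}\big)=O_p(n^{-1/2-c}).\tag{A.8}
$$

The first term comes from $E(\zeta_1^\top Q\zeta_2)^2\le C(K^{2\alpha}/n)^2K$, valid for independent centred copies $\zeta_1,\zeta_2$ and a matrix $Q$ of bounded operator norm. The two random terms that depend on $\omega$ are bounded in mean square. So (A.8) holds simultaneously for $\log n$ weights after reducing $c$.

### A.5. The corrected functions

Write $\theta_n[b]=(b,\sigma_n,g_n)$ and $\bar\kappa_{b,u}=\|\kappa_{b,u}\|_{L_2(P_Z)}$. Let $b^*$ be a grid point nearest to $\beta_0$.

**Lemma 4.** *Under the assumptions of Theorem 1 and along a local sequence, there are events of probability tending to one on which (i)–(iii) hold uniformly over candidates $(b,u)$, with $h=h_{b,u}$, and (iv) holds.*

*(i) $\kappa_{b,u}(z)\le C\log n$ and $\|h-u\|_{\theta_n[b],z}\le C_0\kappa_{b,u}(z)$.*

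*(ii) $|E_{\theta_n[b]}h|\le n^{-c}(n^{-1/2}+|b-\beta_n|)$ for some $c>0$.*

*(iii) For each $j\le m$, $\iint|\partial_s^j\Phi_h(b,x,\sigma_n(x),z)|\,dx\,dP_Z\le o(1)(1+\|h\|_{\theta_n[b]})$.*

*(iv) There are $u_n^*\in\mathcal U_n$ with $u_n^*\sqrt{p_n}\to S_m\sqrt{p_0}$ in $L_2(\mu)$ and $\bar\kappa_{b^*,u_n^*}\to0$.*

*Proof.* By a diagonal argument, (iv) follows if for every $\epsilon>0$ some fixed $u\in\mathcal U$ satisfies $\|u-S_m\|_{\theta_0}\le C\epsilon$ and $\bar\kappa_{b^*,u}\le C\epsilon+o_p(1)$.

*The cases $m=1,2$.* A divided difference of order $j$ of $\Phi_u$ is an integral of $\partial_s^j\Phi_u$ over convex combinations of the nodes. Newton's interpolation formula, Lemma 2 and (A.7) thus give $\|\Pi_{b,u}\|\le C\|u\|_\infty$. With (A.6) this proves (i), and it allows us to replace $\Phi_h$ by $\Phi_u-\Pi_{b,u}$ in (ii) and (iii).

For $j\le m$, Rolle's theorem bounds $\partial_s^j(\Phi_u-\Pi_{b,u})$ at $\sigma_n(x)$ by $C\|u\|_\infty\max_l\|e_l\|_\infty$. This proves (iii).

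For $m=2$, the interpolation error at $\sigma_n(x)$ is $O(\|u\|_\infty|e_1e_2e_3|)$. For $m=1$ it is

$$\tfrac12\partial_s^2\Phi_u(\beta_n,x,\sigma_n(x),z)\,e_1e_2+O\{\|u\|_\infty(|e_1|+|e_2|+|b-\beta_n|)\,|e_1e_2|\}.$$

Integration, (A.7) and (A.8) give (ii).

Finally, choose $u$ with $\|u-S_m\|_{\theta_0}\le\epsilon$. Take $M=m$, so that $\mathcal J_{\beta_0,\sigma_0}S_m=0$. The nodes converge to $\sigma_0$ in $H^\alpha$, so Lemma 2 gives $\|\Pi_{b^*,u}\|\le C\|u-S_m\|_{\theta_0,z}+o_p(1)$, uniformly in $z$. This proves (iv).

*The case $m=\infty$.* Comparison with $h=0$ bounds $\kappa_{b,u}$. The rest of (i) follows from (A.3), because $\sigma_n\le\tilde\sigma+r_n$. The supremum in (3) is $O(n^{-3/4}\log n)$, which proves (ii).

Taking finite differences in $s$ with step $r_n/j$, and using (A.2), we bound the integral in (iii) by

$$C_j\big(r_n^{-j}n^{-3/4}\log n+r_n\|h\|_{\theta_n[b]}\big).$$

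Since $r_n\ge1/\log n$, (iii) follows.

For (iv), stability gives $t\in(0,L)$ and $v\in\mathcal N_\infty^d$ with $\|v-S_\infty\|_{\theta_0}\le\epsilon$ and $\|v\|_{\theta^t}<\infty$, where $\theta^t=(\beta_0,\sigma_0+t,g_0)$. Choose $u\in\mathcal U$ with $\|u-v\|_{\theta^t}\le\epsilon$. Write $\bar p_b=p_{\bar\theta_b}$. For large $n$, (A.3) gives $\bar p_{\beta_0}\le Cp_{\theta^t}$.

Let $F=\{\bar p_{b^*}>2\bar p_{\beta_0}\}$ and $h=v+(u-v)1_F$. Then $\|h-u\|_{\bar\theta_{b^*},z}\le C\|u-v\|_{\theta^t,z}$. On the region in (3), $\Phi_v(\beta_0,\cdot)$ vanishes, so (A.2) gives $|\Phi_v(b^*,\cdot)|\le Cn^{-1}\|v\|_{\theta_0,z}$.

By (A.2), the set $F$ has conditional probability $O(n^{-4})$ under $\bar p_{\beta_0}$. Hölder's inequality with exponents $2,4,4$ and (A.1) then give

$$|\Phi_{(u-v)1_F}(b^*,\cdot)|\le Cn^{-1}\|u-v\|_{\theta^t,z}.$$

The criterion (3) is continuous in $L_2(P_{\bar\theta_{b^*},z})$, and $\mathcal U$ is dense in that space. Hence $\bar\kappa_{b^*,u}\le C\epsilon+o(1)$. □

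### A.6. Proof of Theorem 1

Work along a local sequence, and condition on the events in (2) and Lemma 4. By Lemma 4(i) and Hoeffding's inequality, we may also assume that $|\hat\kappa_{b,u}-\bar\kappa_{b,u}|\le n^{-1/6}$ for all candidates. Let $C_1$ bound $\|S_\beta\|_\theta$ over the model, and take $\Lambda=2C_0C_1+1$. In this proof $\langle\cdot,\cdot\rangle$ is the inner product of $L_2(\mu)^d$.

*Step 1: the criterion.* Put $e(u)=\|u\sqrt{p_n}-S_m\sqrt{p_0}\|_{L_2(\mu)}$. Since $0\in\mathcal U_n$, every $\Gamma_c$ is at most $o(1)$. Hence $\|u_c\|_{\theta_n}$ and $\bar\kappa_c$ are bounded. By (2) and Appendix A.2, uniformly in $c$,

$$\Gamma_c+\operatorname{tr}I_m=e(u_c)^2-2\big\langle u_c\sqrt{p_n},(S_\beta-S_m)\sqrt{p_0}\big\rangle+\Lambda\bar\kappa_c+o(1).$$

Replacing $p_n$ by $p_{\theta_n[b_c]}$ changes the inner product by $O(\|u_c\|_\infty r_n)=o(1)$. Replacing $u_c$ by $h_c$ then changes it by at most $C_0C_1\bar\kappa_c$. The resulting inner product tends to zero uniformly in $c$, by Lemma 4(iii) and (A.4) applied to arbitrary sequences of cubes. Thus

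$$
\Gamma_c+\operatorname{tr}I_m\ge e(u_c)^2+\bar\kappa_c-o(1).\tag{A.9}
$$

By Lemma 4(iv), the cube $c^*$ containing $b^*$ has $\Gamma_{c^*}+\operatorname{tr}I_m\le o(1)$. In particular $\hat\kappa_{c^*}\to0$.

*Step 2: means and fluctuations.* Put $\Delta_c=|b_c-\beta_n|\le3r_n$ and $t_c=\sqrt n\Delta_c$. Expand in $\beta$ about $b_c$, using (2), (A.2) and Lemma 4(i)–(ii). This gives

$$
E_{\theta_n}h_c=A_{\tilde\theta}(u_c)(\beta_n-b_c)+O\{(\hat\kappa_c+r_n)\Delta_c\}+o(n^{-1/2}),\tag{A.10}
$$

where $A_{\tilde\theta}(u_c)=I_m+O\{e(u_c)\}+o(1)$.

Let $R=p_n/p_{\theta_n[b_c]}$. Split $h_c-u_c=h'+h''$ according to whether $R\le2$ or $R>2$. By (A.2), $E_{\theta_n[b_c]}(R^41_{R>2})\le C\Delta_c^6$. Hölder's inequality therefore gives

$$
\|h'\|_{L_2(P_{\theta_n})}\le C\bar\kappa_c,\qquad\|h''\|_{L_{3/2}(P_{\theta_n})}\le C\bar\kappa_c\Delta_c .\tag{A.11}
$$

*Step 3: the selected cube.* Call $c$ good if $\Gamma_c+\operatorname{tr}I_m\le\epsilon_0$, for a small fixed $\epsilon_0>0$. By (A.9) and (A.10), there is $c_0>0$ such that $|E_{\theta_n}h_c|\ge c_0\Delta_c$ for all good cubes with $t_c\ge1$.

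Apply Chebyshev's inequality to $u_c+h'$. For $h''$, use the inequality $E|\sum\xi_i|^{3/2}\le2\sum E|\xi_i|^{3/2}$ for independent centred real variables. Each block mean then deviates from its expectation by more than $c_0\Delta_c/2$ with probability at most

$$Ct_c^{-2}+Cn^{-1/2}\le C/t_c .$$

The $d+1$ blocks are independent, so $P(D_c<c_0\Delta_c/2)\le Ct_c^{-d-1}$.

There are $O(t^d)$ cubes with $t_c\le t$, for $t\ge1$. So the sum of these probabilities over $t_c\ge t$ is $O(1/t)$. Consequently, uniformly over good cubes,

$$t_c\le O_p(1)+C\sqrt nD_c .$$

We also have $t_{c^*}=O(1)$, and hence $\sqrt nD_{c^*}=O_p(1)$. Comparing $\hat c$ with $c^*$ in Step 3 of the algorithm, and using (A.9), we find that

$$e(u_{\hat c})^2+\bar\kappa_{\hat c}+(\hat\kappa_{\hat c}+r_n)\sqrt nD_{\hat c}=o_p(1)$$

and that $\hat c$ is good with probability tending to one. Hence $(\hat\kappa_{\hat c}+r_n)t_{\hat c}=o_p(1)$, and $\hat I\to I_m$.

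*Step 4: the update.* The second half of the sample is independent of $\hat c$. By (A.10) and (A.11), the estimate computed from it equals

$$\beta_n+\hat I^{-1}(\mathbb P-E_{\theta_n})u_{\hat c}+o_p(n^{-1/2}).$$

For every fixed bounded $u$, we have $\|u_{\hat c}-u\|_{\theta_n}\to\|S_m-u\|_{\theta_0}$ in probability. Average over the two halves, apply the central limit theorem to $u$, and let $u\to S_m$. This gives the limit law. When $\theta_n=\theta_0$, we have $\|u_{\hat c}-S_m\|_{\theta_0}\to0$, which gives the linear expansion. □

### A.7. Proof of Proposition 2

(a) Let $\theta^t=(\beta,\sigma+t,g)$ and $F(t)=\operatorname{tr}I_\infty(\theta^t)$. For $t'>t$ sufficiently close, put $h=S_\infty(\theta^{t'})$. By (A.3) and analyticity in $s$, $h\in\mathcal N_\infty(\theta^t)^d$. By (A.2) and (A.3),

$$F(t)-\|h-S_\infty(\theta^t)\|_{\theta^t}^2=2\operatorname{tr}A_{\theta^t}(h)-\|h\|_{\theta^t}^2\ge F(t')-C(t'-t).$$

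Thus $F(t)-Ct$ is nonincreasing, and $\theta^t$ is stable at each continuity point of $F$.

If $f_U(u)/f_U(2u)$ is bounded, then $p_{\theta^t}\le Cp_{\theta^0}$ for small $t>0$. In that case $S_\infty$ itself has the required integrability.

(b) Let $h\in\mathcal N_0$, and fix $z$ outside a null set. Suppose that $j\ge1$ is the least order for which $\partial_s^j\Phi_h$ does not vanish identically on the graph of $\sigma$. Then $F=\partial_s^{j-1}\Phi_h$ vanishes on the graph, and $\partial_sF\ne0$ at some point of it.

Let $l$ be as in the definition of roughness. By Lemma 2 and the implicit function theorem, $\sigma$ is $C^l$ on an interval. There $\sigma^{(l)}$ is a polynomial in $1/\partial_sF$ and the partial derivatives of $F$ of order at most $l$, evaluated along the graph. These are absolutely continuous by Lemma 2, which contradicts roughness. □

### A.8. Proof of Theorem 2

*Step 1: nearby points with little information.* We construct points $\theta^N=(\beta_0,\sigma^N,g^N)$ converging to $\theta_0$, with densities $p_N$, and linear spaces $\mathcal T_N$ of scores. Let $h_N$ be the residual of $S_\beta(\theta^N)$ after projection on the closure of $\mathcal T_N$. The construction will ensure that (A.4) applies to $h_N$.

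For $m=\infty$, let $l=\max(1,\lfloor q\rfloor)<\alpha$. Choose $\omega\in C^q$ whose $l$th derivative is nowhere differentiable, for example an integrated Weierstrass function. On each rational interval, $\sigma_0+\epsilon\omega$ has an absolutely continuous $l$th derivative for at most one $\epsilon$. So there are $\epsilon_N\to0$ for which $\sigma^N=\sigma_0+\epsilon_N\omega$ is rough.

Take $g^N=g_0$. Let $\mathcal T_N$ consist of the functions $p_N^{-1}\int ak\,dx$, where $a(x,z)$ is bounded and $\int a\,dx=0$. Orthogonality to $\mathcal T_N$ makes $\Phi_{h_N}$ constant in $x$ along the graph, and $E(h_N\mid Z)=0$ makes the constant zero. Thus $h_N\in\mathcal N_0^d=\mathcal N_\infty^d$, by Proposition 2(b).

For $m=1,2$, take $\sigma^N=\sigma_0$, and let $E_1,E_2,\dots$ enumerate the rational boxes in the space of $Z$. Average $g_0(\cdot\mid z)$ over each dyadic interval of length $2^{-N}$. Divide each interval into $2^{N+1}$ equal pieces. For $i\le2^N$, add $1_{E_i}(z)/N$ on piece $2i-1$ and subtract it on piece $2i$. This defines $g^N$, which converges to $g_0$ in $L_1$. Let $\mathcal T_N$ consist of the functions

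$$p_N^{-1}\int\Big\{ak+g^N\sum_{j=1}^mb_j(x)\,\partial_s^jk\Big\}dx,$$

where the $b_j$ are polynomials and $a$ is a bounded dyadic step function of $x$ with $\int a\,dx=0$.

Put $\Psi_j=\partial_s^j\Phi_{h_N}(\beta_0,x,\sigma_0(x),z)$. As before, $\Psi_0=0$. For $1\le j\le m$, orthogonality gives $\int\Psi_jg^N\,dP_Z=0$ for almost every $x$. By Lemma 2, $\Psi_j$ is Lipschitz in $x$ with constant $C\|h_N\|_{\theta^N,z}$. Subtracting the equations on pieces $2i-1$ and $2i$ gives

$$\sup_x\Big|\int_{E_i}\Psi_j\,dP_Z\Big|\le CN2^{-N}.$$

So (A.4) applies in these cases too.

In all cases,

$$E(h_Nh_N^\top)=E(h_NS_\beta^\top)=\int h_N\sqrt{p_N}\,S_m^\top\sqrt{p_0}\,d\mu+o(1).$$

By the Cauchy–Schwarz inequality, every limit point $J$ of these matrices satisfies $J\le I_m$. Passing to a subsequence, choose $s_N\in S_\beta(\theta^N)+\mathcal T_N^d$ whose covariance matrices $J_N$ converge to such a $J$. Denote the vector coefficients of $s_N$ by $a,b_1,b_2$, with absent ones equal to zero.

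*Step 2: submodels.* Fix a large $N$. For $|t|\le N$, set

$$\beta=\beta_0+t/\sqrt n,\qquad g=g^N+t^\top a/\sqrt n,\qquad\sigma_{n,t}=\sigma^N+t^\top b_1/\sqrt n .$$

If $m\ne2$, let $\bar p_{n,t}$ be the resulting density.

If $m=2$, choose $K$ to be a power of two with $n^{1/(4\alpha+1)}\ll K\ll n^{1/(4q)}$. This is possible because $q<\alpha+1/4$. Choose $\chi\in C_c^\infty(0,1)$ such that $\psi=\chi^{(\alpha)}$ has $\int\psi^2=1$. With independent uniform signs $\varepsilon_i$ and a constant $M_N>2N\|b_2\|_\infty$, add to $\sigma_{n,t}$ the function

$$n^{-1/4}\sum_{i=1}^K\varepsilon_i\{M_N+2t^\top b_2(i/K)\}^{1/2}\,\psi(Kx-i+1).$$

Its $C^q$ norm is $O(n^{-1/4}K^q)=o(1)$. The supports are disjoint, so the resulting density has the form $p_\varepsilon=\bar p_{n,t}+\sum_i\varepsilon_id_i$, where $\bar p_{n,t}$ is its average over the signs.

In each case, Taylor's formula and (A.1) give, in $L_2(P_{\theta^N})$ and uniformly in $|t|\le N$,

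$$\bar p_{n,t}/p_N=1+n^{-1/2}(t^\top s_N+s^0)+o(n^{-1/2}).$$

Here $s^0=0$ unless $m=2$. When $m=2$, we have $s^0=\tfrac12M_Np_N^{-1}\int g^N\partial_s^2k\,dx$, and we have used the weak convergence to one of the periodic extension of $\psi^2(Kx)$.

Hence the experiments $\bar P_{n,t}^n$ are locally asymptotically normal about $\bar P_{n,0}^n$ with information $J_N$.

*Step 3: the signs cannot be detected.* Let $m=2$, and put $G_{ii'}=\int d_id_{i'}/\bar p_{n,t}\,d\mu$. Take $h$ with $\int h^2\bar p_{n,t}\,d\mu\le1$. The density with all signs positive is at most $2\bar p_{n,t}$, so (A.2) and Lemma 2 apply to $h$.

Put $\Psi=\partial_s\Phi_h(\beta,x,\sigma_{n,t}(x),z)$. For large $n$, $g$ is constant in $x$ on each cell $((i-1)/K,i/K)$. Expand in $s$ and integrate by parts $\alpha$ times on that cell. This gives

$$\Big|\int hd_i\,d\mu\Big|\le Cn^{-1/4}K^{-\alpha-1/2}\Big(\iint_{\text{cell }i}\Big|\frac{d^\alpha\Psi}{dx^\alpha}\Big|^2dx\,dP_Z\Big)^{1/2}+Cn^{-3/4}K^{-1}.$$

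Sum the squares and take the supremum over $h$. By Lemma 2, $\|G\|_{\rm op}\le C(n^{-1/2}K^{-2\alpha-1}+n^{-3/2}K^{-1})$. The Frobenius norm therefore satisfies

$$n\|G\|_F\le C(n^{1/2}K^{-2\alpha-1/2}+n^{-1/2})\to0 .$$

For independent sign vectors $\varepsilon,\varepsilon'$, comparison with Gaussian variables gives

$$1+\chi^2\big(E_\varepsilon P_\varepsilon^n,\bar P_{n,t}^n\big)=E(1+\varepsilon^\top G\varepsilon')^n\le Ee^{n\varepsilon^\top G\varepsilon'}\le\det(\mathrm{Id}-n^2G^2)^{-1/2}\to1 .$$

So $\bar P_{n,t}^n$ is within $o(1)$ in total variation of a mixture of laws in the model, uniformly in $|t|\le N$.

*Step 4: conclusion.* Let $N=N_n\to\infty$ slowly. The resulting experiments are locally asymptotically normal with information $J$. For bounded $t$, all the parameter values involved form local sequences.

We use the Hájek–Le Cam theorem [22, Theorem 3.11.5]. In a locally asymptotically normal experiment indexed by $t\in\mathbb R^d$ with nonsingular information $I$, every estimator $\hat t_n$ satisfies

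$$\sup_{F\text{ finite}}\liminf_n\max_{t\in F}E_t\,\ell(\hat t_n-t)\ge E\,\ell\{N(0,I^{-1})\}.$$

Adjoin an independent observation distributed as $N\{(I_m-J)t,\,I_m-J\}$, which raises the information to $I_m$. Apply the theorem to $\hat t_n=\sqrt n(T_n-\beta_0)$. For each $F$ and $n$, choose the worst $t\in F$ and, when $m=2$, the worst signs. Since $\ell$ is bounded, Step 3 gives (a).

For (b), take a unit vector $v$ with $I_mv=0$, so that $Jv=0$. The experiments at $t=0$ and $t=2cv$ merge in total variation. The events $\{|\hat t_n|<c\}$ and $\{|\hat t_n-2cv|<c\}$ are disjoint. Hence, under one of the two values of $t$, the corresponding event has probability at most $1/2+o(1)$. Choosing $t$ and the signs as before proves (b). □

### A.9. Proof of Proposition 3

(a) Suppose that $v^\top S_m=0$. For bounded $u$, the function $u-T_\sigma\mathcal J_{\beta,\sigma}u$, with $M=m$, belongs to $\mathcal N_m$. The subtracted term is a function of $(W_1,W_2,Z)$, and $E(S_\beta\mid W_1,W_2,Z)=0$. So $E(u\,v^\top S_\beta)=0$ for all bounded $u$, and hence $v^\top S_\beta=0$.

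For almost every $(y,z)$, apply Lemma 1 to the measure $v^\top\partial_\beta f\,g\,dx$ on the graph of $\sigma$. This gives $v^\top\partial_\beta f=0$ almost everywhere, so $v=0$.

(b) We use an estimating function of the type in Huang and Wang [10],

$$h=(2Y-1)\exp\{-(Y-\tfrac12)\beta^\top(1,W_1,Z)\}\,(1,W_2,Z).$$

It is square integrable. Put $\xi=(1,x,z)$ and $\eta=\beta^\top\xi$, and let $\pi_{\beta'}$ be the success probability at $\beta'$. By symmetry of $f_U$,

$$\Phi_h(\beta',x,s,z)=\{\pi_{\beta'}e^{-\eta/2}-(1-\pi_{\beta'})e^{\eta/2}\}\,E(e^{\beta_xsU_1/2})\,\xi .$$

This vanishes at $\beta'=\beta$, so $h\in\mathcal N_\infty^d$. Its derivative in $\beta'$ there is a positive multiple of $\xi\xi^\top$. Hence $E(hS_\infty^\top)=E(hS_\beta^\top)$ is nonsingular, and so is $I_\infty$. □

### A.10. Proof of Proposition 4

(a) Put $\bar W=(W_1+W_2)/2$, $D=(W_1-W_2)/2$, $v=s^2/2$ and $v_0=\sigma^2/2$. Write $\eta=\beta_1+\beta_2x$.

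The score $S_\beta$ and the functions $p_\theta^{-1}\int a\,\partial_s^jk\,dx$, $j=0,1$, have the form

$$h=h_0(Y,\bar W)+h_1(Y,\bar W)(D^2-v_0),$$

with $h_1$ a function of the sufficient statistic $\bar W+\beta_2v_0Y$. Functions of this form make up a closed subspace, which therefore contains the components of $S_1$. We show that its intersection with $\mathcal N_\infty$ has dimension at most one.

Let $h$ belong to the intersection. Let $F_y(x,v)$ and $H_y(x,v)$ be the means of $h$ and $h_1$ with $y$ held fixed. For $\mathcal L=\partial_v-\frac12\partial_x^2$, we have $\mathcal LF_y=H_y$ and $\mathcal LH_y=0$.

Since $h\in\mathcal N_\infty$, the functions $e^{\eta/2}F_1$ and $-e^{-\eta/2}F_0$ coincide for $v$ near $v_0$. Call their common value $Q$. Then $\mathcal L_+^2Q=\mathcal L_-^2Q=0$, where

$$\mathcal L_\pm=\partial_v-\tfrac12(\partial_x\pm\beta_2/2)^2 .$$

These operators commute, and $\mathcal L_--\mathcal L_+=\beta_2\partial_x$. Hence $\partial_x^3Q=0$.

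By completeness of the normal location family, $h_1(1,\bar w)$ is a polynomial times $e^{-\beta_2\bar w/2}$, and $h_1(0,\bar w)$ is a polynomial times $e^{\beta_2\bar w/2}$. They are translates of each other, so both vanish. It follows that $\mathcal L_\pm Q=0$, and hence $\partial_xQ=0$. By completeness again, the single number $Q(\cdot,v_0)$ determines $h$.

If $I_1=I_\infty$, then $S_1=S_\infty$, and its two components would be proportional. This contradicts Proposition 3(b).

(b) Take no covariate $Z$, $g\equiv1$, and a constant $\sigma$ with $f_\sigma(v)=e^{-|v|}/2$. Put $R=|w_1-x|+|w_2-x|$. For $v=(v_0,\dots,v_j)$, define

$$\mathsf Av=\frac14\sum_i\int v_i(x)R^ie^{-R}\,dx .$$

A scalar function $v_0$ is identified with $(v_0,0,\dots,0)$. By Lemmas 2 and 3, $\mathsf A$ extends to $\mathcal V_j=\{(H^2)^*\}^{j+1}$, and the norm $\|\mathsf Av\|_*=\{\int(\mathsf Av)^2/\mathsf A1\}^{1/2}$ is equivalent to the norm of $\mathcal V_j$. Choose $v^*\in\mathcal V_{m+1}$ with last component $1$ such that $\mathsf Av^*$ is orthogonal to $\mathsf A\mathcal V_m$.

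Consider the success probability $\epsilon\{\varrho(x)+\beta\zeta(x)\}$ near $\beta=0$, with smooth $\varrho>0$ and $\zeta$. At $\beta=0$, the definition of $I_j$ as a squared distance gives

$$I_j=\min_{v\in\mathcal V_j}\left[\epsilon\int\frac{\{\mathsf A(\zeta-\varrho v)\}^2}{\mathsf A\varrho}+\int\frac{\{\mathsf A(\epsilon\zeta+v-\epsilon\varrho v)\}^2}{\mathsf A(1-\epsilon\varrho)}\right].$$

Replace $v$ by $\epsilon v$ and let $\epsilon\to0$. The norm equivalence gives

$$\epsilon^{-2}\Big\{I_j-\epsilon\int\frac{(\mathsf A\zeta)^2}{\mathsf A\varrho}\Big\}\to\min_{v\in\mathcal V_j}\Big\{\|\mathsf A(\zeta+v)\|_*^2-2\int\frac{\mathsf A\zeta\;\mathsf A(\varrho v)}{\mathsf A\varrho}\Big\}.$$

Put $c=\mathsf A(\varrho v^*)/\mathsf A\varrho$. Adding $tv^*$ to $v\in\mathcal V_m$ changes the last objective by

$$t^2\|\mathsf Av^*\|_*^2-2t\int\zeta(x)\Phi_c(x,\sigma)\,dx .$$

It therefore suffices to find $\varrho>0$ for which $\Phi_c(\cdot,\sigma)$ is not identically zero.

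First take a nonzero smooth $\varrho\ge0$ supported in $(1/2,1)$. On $\{w_1,w_2<1/2\}$, the function $c$ is a polynomial in $w_1+w_2$ of exact degree $m+1$. Where only one $w_l$ is below $1/2$, it is a polynomial in that variable. Integration against the Laplace densities gives, for $x<1/2$,

$$\Phi_c(x,\sigma)=P_0(x)+e^xP_1(x)+Ce^{2x},$$

with polynomials $P_0,P_1$ and $\deg P_0=m+1$. This is not identically zero.

The function $e^{-R}$ varies by a bounded factor as $x$ ranges over $[0,1]$, so $\mathsf A\varrho$ is comparable to $\mathsf A1$. The conclusion therefore persists when a small positive constant is added to $\varrho$. Hence $I_{m+1}<I_m$ for a suitable $\zeta$ and small $\epsilon$. □
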